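# Maximum Margin Separations in Finite Closure Systems with an Optimal Number of Closure Operator Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seiffarth, Horváth, and Wrobel showed that a maximum margin closed set separation in a finite closure system can be computed with $2m+2$ closure operator calls, where $m$ is the number of elements outside the closures of the two input sets. We reduce this number to $\log_\varphi m+5$, where $\varphi$ is the golden ratio, and prove that every deterministic algorithm needs more than $\log_\varphi m-4$ calls. The upper bound holds for all closure systems and all monotone linkage functions. For Kakutani closure systems of VC-dimension at most $k$, where $2\le k\le m$, we show that finding maximum margin half-spaces takes $\Theta(k\log(2m/k))$ expected calls, whereas deterministic algorithms need linearly many even for $k=2$. Finally, if an $\varepsilon$-fraction of the elements may violate the optimal margin in expectation, then the numbers of closure operator calls and linkage evaluations can both be bounded in terms of $k/\varepsilon$ alone.

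**Keywords:** closure systems · maximum margin separations · monotone linkages · query complexity

## 1 Introduction

Binary classification in graphs, lattices, and finite point sets can be treated uniformly as a separation problem in *finite closure systems*. This approach was developed by Seiffarth, Horváth, and Wrobel [8,9] (see also the thesis [7]). They proved that deciding *half-space* separability is NP-complete and gave a greedy algorithm for separation by *maximal* closed sets [9]. In [8] they used *monotone linkage functions* to define the *margin* of a separation. Their main result [8, Thms. 6 and 8] is that a closed set separation with maximum margin can be found with $2m+2$ closure operator calls and $2m$ linkage evaluations. Here $m$ counts the elements outside the closures of the two training sets. In *Kakutani* closure systems, their algorithm returns complementary half-spaces.

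A linear number of closure computations is prohibitive for large ground sets. It is therefore asked in [8] for which classes of closure systems the complexity is sublinear, and whether it can be lowered by accepting approximate solutions. Sublinear bounds are known for closure systems over lattices [9], but they rely on the lattice representation and do not involve margins. More recent work, such as that of Nair [6], decides half-space separability in polynomial time for particular graph classes. To our knowledge, the bounds in [8] have remained the best ones for the maximum margin problems.

We show that no restriction on the closure system is needed: $\log_\varphi m+5$ closure operator calls always suffice for a maximum margin closed set separation, where $\varphi=(1+\sqrt5)/2$. For $m=10^9$, our algorithm makes at most 47 calls. Following the threshold approach to bottleneck problems [1], we reduce the task to locating the point at which two chains of closed sets begin to intersect. Bisection would spend two calls per step, about $2\log_2m$ in total. By comparing sets at *different* positions of the two chains, we can instead use Kiefer's Fibonacci search [5], which needs about $1.44\log_2m$ calls. We prove that this is *optimal up to an additive constant* for deterministic algorithms. Kiefer's optimality theorem for unimodal functions does not give this directly, as a closure operator can be called on arbitrary sets and all of its answers must fit into a ground set of size $m+2$.

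The closed sets found in this way need not be maximal. Maximality is not part of the problem posed in [8], but it is what yields half-spaces in the Kakutani case. We show that extending our solution greedily in *random* order gives maximum margin half-spaces after $O(k\log(2m/k))$ expected calls, where $k\le m$ bounds the VC-dimension of the closed sets. This bound is tight, and randomization is necessary for it. Deterministically, $m+2$ calls suffice and $m$ are necessary. Regarding linkage evaluations, we prove that the bound $2m$ of [8] is optimal up to an additive constant for exact deterministic algorithms, and that approximation removes the dependence on $m$. Our probabilistic arguments use backwards analysis [10] and the sampling lemma of Gärtner and Welzl [2]. A bound of a similar shape was obtained by Har-Peled, Jones, and Rahul [3] for a different task, the active learning of planar convex bodies with a separation oracle.

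Section 2 contains the definitions we need. In Section 3 we reduce margin maximization to a search on two chains. The algorithms are given in Section 4 and the matching lower bounds in Section 5. Section 6 closes with some remaining questions.

## 2 Preliminaries

We mostly use the terminology of [8]. The Fibonacci numbers are $N_1=N_2=1$ and $N_r=N_{r-1}+N_{r-2}$. They satisfy $\varphi^{r-2}\le N_r\le\varphi^{r-1}$ for all $r\ge1$.

**Closure Systems** Let $E$ be a finite set. A *closure operator* is a map $\rho:2^E\to2^E$ that is extensive, monotone, and idempotent. Its fixed points are the *closed* sets and form the *closure system* $(E,\mathcal C_\rho)$. We assume $\rho(\emptyset)=\emptyset$. A closed set whose complement is closed is a *half-space*.

A *separation* of $A,B\subseteq E$ is a pair $(C_A,C_B)$ of disjoint closed sets with $A\subseteq C_A$ and $B\subseteq C_B$. It is *maximal* if no other separation contains it componentwise, and it is a *half-space separation* if $C_A\cup C_B=E$. The closure system is *Kakutani* if any two disjoint closed sets have a half-space separation.

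A set $X$ is *independent* if $x\notin\rho(X\setminus\{x\})$ for all $x\in X$. The independent sets are precisely those shattered by $\mathcal C_\rho$, so their largest size is the *VC-dimension* of the closure system. For $K,Y\subseteq E$, we call $y\in Y$ *extreme in $Y$ over $K$* if $y\notin\rho(K\cup(Y\setminus\{y\}))$. The next facts are standard (cf. [4]).

**Proposition 1.** *Let $(E,\mathcal C_\rho)$ have VC-dimension at most $k$ and let $K,Y\subseteq E$. Then (i) at most $k$ elements are extreme in $Y$ over $K$, and (ii) $\rho(K\cup Y)=\rho(K\cup G)$ for some $G\subseteq Y$ with $|G|\le k$.*

*Proof.* By monotonicity the extreme elements form an independent set, which gives (i). For (ii), take an inclusion-minimal $G\subseteq Y$ satisfying the equation. All its elements are extreme in $G$ over $K$, so (i) applies. ∎

**Monotone Linkage Functions** A map $l:2^E\times E\to\mathbb R$ is a *monotone linkage function* if $l(X,e)\ge l(Y,e)$ whenever $X\subseteq Y$. An example is the *distance linkage* $l(X,e)=\min_{x\in X}|x-e|$ for $E\subseteq\mathbb R$, with $l(\emptyset,e)$ set to the diameter of $E$. The triple $(E,\mathcal C_\rho,l)$ is a *monotone linkage closure system* (MLCS). As in [8], algorithms access $\rho$ and $l$ through oracles, and we count the calls to each oracle.

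## 3 Maximum Margin Separations in MLCSs

Fix an MLCS and non-empty sets $A,B\subseteq E$ whose closures $\overline A=\rho(A)$ and $\overline B=\rho(B)$ are disjoint. We write
$$F=E\setminus(\overline A\cup\overline B),\qquad m=|F|,\qquad \alpha(e)=l(\overline A,e),\qquad\beta(e)=l(\overline B,e).$$
The *margin* of a separation is defined in [8] as
$$\mu_{C_A,C_B}(A,B)=\min\Big\{\min_{e\notin C_A}\alpha(e),\ \min_{e\notin C_B}\beta(e)\Big\}.$$
Hence, for every real $\gamma$,
$$\mu_{C_A,C_B}(A,B)\ge\gamma\iff\{e:\alpha(e)<\gamma\}\subseteq C_A\ \text{ and }\ \{e:\beta(e)<\gamma\}\subseteq C_B.\tag{1}$$
We denote by $\gamma^*$ the largest margin of any separation of $A$ and $B$.

An element $f\in F$ *prefers $A$* if $\alpha(f)\le\beta(f)$, and otherwise it *prefers $B$*. Let $S\subseteq F$. Except in Theorem 8, we will always take $S=F$. List $S$ as $f_1,\dots,f_s$ in non-decreasing order of $\min\{\alpha(f),\beta(f)\}$, which is the order used in [8]. For $0\le i\le s$ define
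$$A_i=\rho\big(\overline A\cup\{f_j:j\le i,\ f_j\text{ prefers }A\}\big),\qquad B_i=\rho\big(\overline B\cup\{f_j:j\le i,\ f_j\text{ prefers }B\}\big),$$
and put $A_i=B_i=E$ for $i>s$. Both sequences are increasing chains, and any one member can be computed with at most one call of $\rho$. The *critical index* $t$ is the largest $i$ with $A_i\cap B_i=\emptyset$, so $0\le t\le s$. We first show that it suffices to find $t$.

**Lemma 2.** *Let $e\in\overline A\cup\overline B\cup S$. If $\alpha(e)<\gamma^*$ then $e\in A_t$, and if $\beta(e)<\gamma^*$ then $e\in B_t$. In particular, for $S=F$, every separation with $C_A\supseteq A_t$ and $C_B\supseteq B_t$ has margin $\gamma^*$.*

*Proof.* Let $(D_A,D_B)$ be a separation of margin $\gamma^*$. The elements $f\in S$ with $\min\{\alpha(f),\beta(f)\}<\gamma^*$ form a prefix $f_1,\dots,f_j$ of the list. By (1), those preferring $A$ lie in $D_A$ and those preferring $B$ lie in $D_B$. As $D_A$ and $D_B$ are closed, we get $A_j\subseteq D_A$ and $B_j\subseteq D_B$. Thus $j\le t$.

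Suppose $\alpha(e)<\gamma^*$. Then $e\in\overline A\cup\overline B\cup\{f_1,\dots,f_j\}\subseteq A_j\cup B_j$. By (1) we also have $e\in D_A$, so $e\notin B_j$. Hence $e\in A_j\subseteq A_t$. The argument for $\beta$ is symmetric, and the last claim follows from (1). ∎

The second lemma says that *any* member of one chain can usefully be compared with *any* member of the other. This lets us reuse closures computed earlier.

**Lemma 3.** *If $A_i\cap B_j=\emptyset$, then $t\ge\min\{i,j\}$. Otherwise, $t<\max\{i,j\}$.*

*Proof.* In the first case, the two sets with index $\min\{i,j\}$ are subsets of $A_i$ and $B_j$ and are therefore disjoint. In the second case, $t\ge\max\{i,j\}$ would imply $A_i\cap B_j\subseteq A_t\cap B_t=\emptyset$. ∎

## 4 The Maximum Margin Algorithms

We consider the two problems posed in [8].

**Maximum Margin Closed Set Separation (MMCSS) Problem:** *Given* non-empty $A,B\subseteq E$, *find* a separation of $A$ and $B$ with the largest margin, or answer "No" if there is no separation.

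**Maximum Margin Half-Space Separation (MMHSS) Problem:** *Given* non-empty $A,B\subseteq E$, *find* a half-space separation of $A$ and $B$ whose margin is largest among all half-space separations, or answer "No" if there is none.

If $\rho(A)$ and $\rho(B)$ intersect or cover $E$, two calls settle both problems. In all complexity bounds we therefore assume that the closures are disjoint and $m\ge1$.

Algorithm 1 finds the critical index by Fibonacci search. Lines 1–3 determine the order of $F$, and thereby define the two chains without computing them. The loop maintains an interval of $N_r$ candidates for $t$, starting at $L$, and shrinks it using Lemma 3. All computed closures are stored.

---
**Algorithm 1:** Fibonacci Margin Separation

**Input:** an MLCS $(E,\mathcal C_\rho,l)$ and non-empty sets $A,B\subseteq E$
**Output:** a maximum margin separation of $A$ and $B$, or "No"

1. $\overline A\leftarrow\rho(A)$; $\overline B\leftarrow\rho(B)$
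2. **if** $\overline A\cap\overline B\neq\emptyset$ **then return** "No"
3. $S\leftarrow F$; evaluate $\alpha,\beta$ on $S$ and sort $S$ by $\min\{\alpha,\beta\}$
4. $L\leftarrow0$; $r\leftarrow$ the least index with $N_r>|S|$
5. **while** $r\ge3$ **do**
6. &emsp; $x\leftarrow L+N_{r-2}$; $y\leftarrow L+N_{r-1}$
7. &emsp; compute $(X,Y)\leftarrow(A_x,B_y)$ or $(X,Y)\leftarrow(B_x,A_y)$, whichever needs fewer new calls
8. &emsp; **if** $X\cap Y=\emptyset$ **then** $L\leftarrow x$
9. &emsp; $r\leftarrow r-1$
10. **return** $A_L,B_L$

---

**Theorem 4.** *Algorithm 1 solves the MMCSS problem in every MLCS with at most $\log_\varphi m+5$ calls of $\rho$ and $2m$ evaluations of $l$.*

*Proof.* A separation exists if and only if $\overline A\cap\overline B=\emptyset$, so Line 2 is correct. We claim that
$$L\le t<L+N_r$$
holds whenever Line 5 is reached. Initially this follows from $t\le m<N_r$. Consider an iteration, and note that $x\le y$. If $X\cap Y=\emptyset$, then Lemma 3 gives $x\le t<L+N_r=x+N_{r-1}$. Otherwise it gives $L\le t<y=L+N_{r-1}$. In both cases the claim is preserved. At termination $N_r=1$, so $L=t$, and the output has maximum margin by Lemma 2.

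The linkage function is evaluated only in Line 3, twice per element. To count the calls of $\rho$, let $r_0\ge3$ be the initial value of $r$. There are $r_0-2$ iterations, and the first makes at most two calls. Suppose an iteration with values $L,r,x,y$ is followed by one with indices $x',y'$. If $X\cap Y=\emptyset$, then $x'=x+N_{r-3}=y$. Otherwise $y'=L+N_{r-2}=x$. Thus a chain member with index $x'$ or $y'$ is already known. It belongs to one of the two pairs in Line 7, so every iteration after the first makes at most one call.

Line 10 makes at most one call, because either $L=0$ or $L$ was the index $x$ of some iteration. The total is at most $2+(r_0-1)+1=r_0+2$. Finally, $\varphi^{r_0-3}\le N_{r_0-1}\le m$ gives $r_0\le\log_\varphi m+3$. ∎

By Lemma 2, the output of Algorithm 1 can be enlarged in any order without losing optimality. Algorithm 2 uses this freedom by running the greedy extension of [9] in random order.

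---
**Algorithm 2:** Random Maximal Extension

**Input:** an MLCS $(E,\mathcal C_\rho,l)$ and non-empty sets $A,B\subseteq E$
**Output:** a maximal separation of $A$ and $B$ with maximum margin, or "No"

1. run Algorithm 1; **return** "No" if it does, otherwise let $(C_A,C_B)$ be its output
2. list $E\setminus(C_A\cup C_B)$ in uniformly random order $y_1,\dots,y_n$
3. **for** $i=1,\dots,n$ **do**
4. &emsp; **if** $y_i\in C_A\cup C_B$ **then** skip $y_i$
5. &emsp; **else if** $\rho(C_A\cup\{y_i\})\cap C_B=\emptyset$ **then** $C_A\leftarrow\rho(C_A\cup\{y_i\})$
6. &emsp; **else if** $\rho(C_B\cup\{y_i\})\cap C_A=\emptyset$ **then** $C_B\leftarrow\rho(C_B\cup\{y_i\})$
7. &emsp; **else** reject $y_i$
8. **return** $C_A,C_B$

---

**Theorem 5.** *Algorithm 2 always solves the MMCSS problem, and the separation it returns is maximal. It makes $2m$ evaluations of $l$ and at most $\log_\varphi m+5+2u+2\nu$ calls of $\rho$, where $u$ is the number of elements not covered by the output and $\nu$ is the number of extensions made in Lines 5–6. If the VC-dimension is at most $k$, then*
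$$\mathbb E[\nu]\le4\log_2\binom{m+k}{k}.$$

*Proof.* By monotonicity of $\rho$, a rejected element is not covered by any separation containing the current pair. Hence the rejected elements are exactly the uncovered ones, and the output is maximal. Its margin is $\gamma^*$ by Lemma 2. Skipping is free, and each extension or rejection costs at most two calls. With Theorem 4, this gives the stated number of calls.

It remains to bound $\nu$. Since the output depends on the random order, we analyze each possible output separately and then sum exponential moments. Let $(K_A,K_B)$ be the pair obtained in Line 1, let $Y=\{y_1,\dots,y_n\}$, and put $M=\binom{m+k}k$. Let $\mathcal P$ be the set of all pairs of disjoint sets of the form $(\rho(K_A\cup Y_A),\rho(K_B\cup Y_B))$ with $Y_A,Y_B\subseteq Y$. The output belongs to $\mathcal P$. By Proposition 1(ii), $n\le m$, and Vandermonde's identity,
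$$|\mathcal P|\le\Big(\sum_{j\le k}\binom mj\Big)^2\le M^2.$$

Fix $D=(D_A,D_B)\in\mathcal P$ and write $T_i=\{y_1,\dots,y_i\}$. Let $\xi_i=1$ if $y_i$ is extreme in $T_i\cap D_A$ over $K_A$ or extreme in $T_i\cap D_B$ over $K_B$, and let $\xi_i=0$ otherwise. Put $\nu_D=\sum_i\xi_i$.

The sequence $y_{i+1},\dots,y_n$ determines $T_i$ and $\xi_{i+1},\dots,\xi_n$. Conditioned on this sequence, $y_i$ is uniform in $T_i$, so by Proposition 1(i) we have $\xi_i=1$ with probability at most $2k/i$. Taking these conditional expectations for $i=1,2,\dots,n$ in turn yields
$$\mathbb E[2^{\nu_D}]\le\prod_{i=1}^n\Big(1+\frac{2k}i\Big)\le\prod_{i=1}^m\Big(1+\frac ki\Big)^2=M^2.$$

Now suppose the output is $D$ and $y_i$ extends $C_A$. Then $y_i\in D_A$. Every earlier element of $D_A$ is already in $C_A$, since it was neither rejected nor put into $C_B\subseteq D_B$. Just before the extension, $C_A$ is thus a closed set containing $K_A\cup(T_{i-1}\cap D_A)$ but not $y_i$. Hence $\xi_i=1$. The same holds for extensions of $C_B$, so $\nu\le\nu_D$. Consequently,
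$$\mathbb E[2^\nu]\le\sum_{D\in\mathcal P}\mathbb E[2^{\nu_D}]\le M^4,$$
and Jensen's inequality completes the proof. ∎

The term $2u$ is unavoidable for algorithms that always return maximal separations, by a variant of an argument in [9]. Let the closed sets be $\emptyset$, the singletons, and $E$, and let $A=\{a\}$ and $B=\{b\}$. Then $u=m$. Each of the $2m$ sets $\{a,f\}$ and $\{b,f\}$ with $f\in F$ must be queried, because declaring it closed changes the solution but no other value of $\rho$. In Kakutani closure systems the term vanishes.

**Corollary 6.** *In Kakutani MLCSs of VC-dimension at most $k\le m$, Algorithm 2 always solves the MMHSS problem and makes $O(k\log(2m/k))$ calls of $\rho$ in expectation.*

*Proof.* In a Kakutani closure system every maximal separation covers $E$. Thus $u=0$, and the output is a half-space separation of margin $\gamma^*$. The bound follows from Theorem 5 and $m<\binom{m+k}k\le(2\mathrm em/k)^k$. ∎

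Note that the algorithm does not need to know $k$. Two classes of Kakutani closure systems discussed in [9] illustrate the corollary.

(i) (*trees*) Under the shortest path closure, the elements of an independent set are leaves of the subtree they span. The VC-dimension is therefore at most the number of leaves of the tree.

(ii) (*distributive lattices*) Let $\rho(X)=\{e:\inf X\le e\le\sup X\}$. Each element $x$ of an independent set $X$ satisfies $x\not\le\sup(X\setminus\{x\})$ or $x\not\ge\inf(X\setminus\{x\})$. Distinct sets of elements of the first kind have distinct suprema, and dually for the second kind. Hence $|X|\le2\log_2|E|$, and $O(\log^2|E|)$ expected calls suffice.

Without randomization or a bound on $k$, we can still halve the number of calls made in [8].

**Theorem 7.** *In Kakutani MLCSs, the MMHSS problem can be solved deterministically with $m+2$ calls of $\rho$ and $2m$ evaluations of $l$.*

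*Proof.* Start with $(C_A,C_B)=(\overline A,\overline B)$ and process $f_1,\dots,f_m$ in order. If $f_i$ prefers $A$, compute $\rho(C_A\cup\{f_i\})$. If this set is disjoint from $C_B$, make it the new $C_A$ and label $f_i$ with $A$. Otherwise label $f_i$ with $B$ and change neither set. Proceed symmetrically if $f_i$ prefers $B$. This takes one call per element.

For $i\le t$, the pair after step $i$ is $(A_i,B_i)$. Let $(H_A,H_B)$ be a half-space separation of the final pair. By Lemma 2, it has margin $\gamma^*$. An element whose test succeeded lies on its preferred side. An element whose test failed cannot lie there, since otherwise the tested closure would be contained in that half-space and the test would have succeeded. So $H_A$ consists of $\overline A$ and the elements labeled $A$, and no further call is needed. ∎

We now turn to approximate solutions. An element $e$ is a *violator* of a separation $(C_A,C_B)$ if $\alpha(e)<\gamma^*$ and $e\notin C_A$, or if $\beta(e)<\gamma^*$ and $e\notin C_B$. By (1), a separation has maximum margin exactly when it has no violators.

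**Theorem 8.** *Let the VC-dimension be at most $k$ and let $\varepsilon>0$. In Line 3 of Algorithm 1, let $S$ be a uniformly random subset of $F$ of size $s=\min\{m,\lceil2k/\varepsilon\rceil\}$. Then the algorithm makes $2s$ evaluations of $l$ and at most $\log_\varphi s+5$ calls of $\rho$, and returns a separation with at most $\varepsilon m$ violators in expectation.*

*Proof.* The proof of Theorem 4, with $s$ in place of $m$, gives the two counts and shows that the output is $(A_t,B_t)$. For $s=m$ there are no violators. For $s<m$ we argue as in the sampling lemma [2].

Let $P=\{f\in F:\alpha(f)<\gamma^*\}$. By Lemma 2, all violators lie in $F\setminus S$, and $A_t\supseteq\rho(\overline A\cup(P\cap S))$. Draw $e$ uniformly from $F\setminus S$ and put $T=S\cup\{e\}$. If $e$ is a violator of the first kind, then it is extreme in $P\cap T$ over $\overline A$. Given $T$, the element $e$ is uniform in $T$, so this has probability at most $k/(s+1)$. The second kind is symmetric. The expected number of violators is thus at most $2k(m-s)/(s+1)\le\varepsilon m$. ∎

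## 5 Lower Bounds

We show that the bounds for the exact problems cannot be substantially improved. Section 5.1 deals with the two counts in Theorem 4, and Section 5.2 with Kakutani closure systems. In all constructions, $A$ and $B$ are closed singletons and $|E|=m+2$.

### 5.1 Closed Set Separation

**Theorem 9.** *For every $m\ge1$, every deterministic algorithm for the MMCSS problem makes more than $\log_\varphi m-4$ calls of $\rho$ on some instance with $|F|=m$. This holds even if $l$ is a distance linkage known in advance.*

*Proof.* The claim is trivial for $m<5$. Otherwise, let $r\ge0$ be the largest integer with $N_{r+5}\le m$. Then $m<N_{r+6}\le\varphi^{r+5}$, so $r+1>\log_\varphi m-4$. It suffices to show that $r$ calls are not enough.

*The instances.* Put $n=N_{r+3}$ and let $W$ be a set of $m-2n$ elements. Since $N_{r+5}=2N_{r+3}+N_{r+2}$ and $N_{j+2}\ge2N_j$, we have $|W|\ge N_{r+2}\ge2^{\lceil r/2\rceil}$. The ground set consists of $a_0,\dots,a_n$, the elements of $W$, and $b_n,\dots,b_0$, placed in this order at consecutive integers. We use the distance linkage and take $A=\{a_0\}$ and $B=\{b_0\}$.

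For functions $p,q:W\to\{1,\dots,n\}$, define $\rho(X)$ as follows.

- If $X\subseteq W$, then $\rho(X)=X$.
- If $X$ contains some $a_i$ but no $b_j$, then $\rho(X)=X\cup\{w:p(w)\le i\}$ for the largest such $i$.
- If $X$ contains some $b_j$ but no $a_i$, then $\rho(X)=X\cup\{w:q(w)\le j\}$ for the largest such $j$.
- Otherwise, $\rho(X)=E$.

This map is extensive, monotone, and idempotent. Let
$$\tau=\min_{w\in W}\max\{p(w),q(w)\}.$$
The closures of $\{a_0,\dots,a_{\tau-1}\}$ and $\{b_0,\dots,b_{\tau-1}\}$ are disjoint, and by (1) they have margin at least $\tau$. A larger margin would require $a_\tau\in C_A$ and $b_\tau\in C_B$, which would put a minimizing $w$ into both sets. So $\gamma^*=\tau$. As the linkage is fixed, any correct output determines $\tau$.

Every call of $\rho$ can be answered from one *question*, which specifies an integer $y$ and asks for either $\{w:p(w)\le y\}$ or $\{w:q(w)\le y\}$. We show that $r$ questions cannot determine $\tau$.

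*Boxes.* We use special sets of pairs $(p,q)$, called *boxes*. A box has an integer interval $I=(L,R]\subseteq\{1,\dots,n\}$ and a set $Z\subseteq W$ of *active* elements. For each $w\notin Z$, the values $p(w)$ and $q(w)$ are fixed and their maximum is at least $R$. The values on $Z$ vary independently of each other, in one of two ways.

- In a *plain* box, they all range over $I$. The box has *level $h$* if $|I|\ge N_{h+3}$ and $|Z|\ge2^{\lceil h/2\rceil}$.
- In a *split* box, $I$ is cut into a non-empty lower interval $I_1$ and a non-empty upper interval $I_2$, and $Z$ is partitioned into $Z_1$ and $Z_2$. One of $p,q$, called the *split function*, ranges over $I_j$ on $Z_j$ for $j=1,2$. The other ranges over $I$. The box has *level $h$* if $|I|\ge N_{h+4}$ and $|Z_1|,|Z_2|\ge2^{\lfloor h/2\rfloor}$.

The set of all pairs $(p,q)$ is a plain box of level $r$.

*Claim.* For every box of level $h\ge1$ and every question, there is a box of level $h-1$ contained in it on which the answer is constant.

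If $y\le L$ or $y\ge R$, the answer is already constant and the box itself will do. Otherwise, $y$ cuts $I$ into the non-empty intervals $J_1=(L,y]$ and $J_2=(y,R]$. There are three cases.

(i) *The box is plain.* Partition $Z$ into $Z_1,Z_2$, each of size at least $2^{\lceil h/2\rceil-1}=2^{\lfloor(h-1)/2\rfloor}$. Restrict the function in the question to $J_j$ on $Z_j$. This fixes the answer. Since $|I|\ge N_{h+3}$, the result is a split box of level $h-1$.

(ii) *The box is split, and some $J_i$ with $|J_i|\ge N_{h+2}$ is contained in some $I_j$.* Deactivate the elements of $Z\setminus Z_j$ by giving the split function any admissible values on them and the other function the value $R$. Restrict both functions to $J_i$ on $Z_j$. Since $|Z_j|\ge2^{\lfloor h/2\rfloor}=2^{\lceil(h-1)/2\rceil}$, the result is a plain box of level $h-1$.

(iii) *The box is split and (ii) does not apply.* One of $J_1,J_2$ is contained in $I_1$ or $I_2$, and so has fewer than $N_{h+2}$ elements. The other, say $J$, has more than $N_{h+4}-N_{h+2}=N_{h+3}$ elements. As (ii) does not apply, $J$ meets both $I_1$ and $I_2$. Restricting all active values to $J$ gives a split box of level $h-1$.

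In (ii) and (iii), all remaining active values lie on the same side of $y$, so the answer is constant. The right end of the interval never increases, so the condition on inactive elements is preserved. This proves the claim.

After $r$ questions, some box of level $0$ is therefore consistent with all answers. Its interval $(L,R]$ has at least two elements. The box contains a pair with $\tau=L+1$, obtained by setting $p(w)=q(w)=L+1$ for an active $w$ (taken from $Z_1$ if the box is split). It also contains a pair with $\tau=R$, obtained by setting a function that is not split to $R$ on all of $Z$. The algorithm returns the same output on these two instances and is wrong on one of them. ∎

The linear number of linkage evaluations in Theorem 4 is also necessary. Thus some relaxation, such as that in Theorem 8, is needed to make both counts sublinear.

**Proposition 10.** *An algorithm that solves the MMCSS problem with probability at least $\theta$ on every instance makes at least $2\theta m-2$ evaluations of $l$ in the worst case, even for VC-dimension at most 3. In particular, deterministic algorithms need $2m-2$ evaluations.*

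*Proof.* Let the closed sets be $E$ and all sets of size at most two, and let $A=\{a\}$ and $B=\{b\}$. Put $l_0(X,e)=1$ if $|X|\le1$ and $l_0(X,e)=0$ otherwise. For each of the $2m$ pairs $(x,f)\in\{a,b\}\times F$, obtain a monotone linkage function from $l_0$ by lowering the value at $(\{x\},f)$ to $0$. For this function, a separation is optimal if and only if it places $f$ together with $x$.

Fix the random choices of an algorithm making at most $c$ evaluations, and run it on $l_0$. It can be correct for $(x,f)$ only if this run evaluates the linkage at $(\{x\},f)$ or places $f$ together with $x$. This happens for at most $c+2$ pairs. Averaging gives $\theta\le(c+2)/(2m)$. ∎

### 5.2 Separation in Kakutani Closure Systems

The next result shows that Theorem 7 is optimal up to two calls. It also shows that neither randomization nor the Kakutani property improves the order of growth in Theorem 4.

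**Proposition 11.** *Consider algorithms that are correct with probability at least $2/3$ on every Kakutani MLCS. In the worst case, they need at least $m$ calls of $\rho$ for the MMHSS problem and more than $\log_2m-1$ calls for the MMCSS problem.*

*Proof.* Let $a=0$, $F=\{1,\dots,m\}$, and $b=2m+2$, with the distance linkage, $A=\{a\}$, and $B=\{b\}$. For $T\subseteq F$, put $H_a=\{a\}\cup(F\setminus T)$ and $H_b=\{b\}\cup T$. Let the closed sets be the subsets of $H_a$, the subsets of $H_b$, and all sets containing both or neither of $a,b$. This family contains $E$ and is closed under intersection, and $\rho(X)\in\{X,X\cup\{a,b\}\}$ for all $X$.

Consider two disjoint closed sets. If one of them contains neither $a$ nor $b$, it is itself a half-space. Otherwise they are separated by $H_a$ and $H_b$. So the system is Kakutani, and $(H_a,H_b)$ is the only half-space separation of $A$ and $B$.

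Each call has at most two possible answers. With its random choices fixed, an algorithm making at most $c$ calls thus has at most $2^c$ outputs on these instances. For the MMHSS problem, the $2^m$ choices of $T$ require distinct outputs. Averaging gives $2^c\ge\frac23\,2^m$, that is, $c\ge m$. For the MMCSS problem, the choice $T=\{j,\dots,m\}$ gives $\gamma^*=j$. These $m$ instances require distinct outputs, so $2^c\ge\frac23m$. ∎

Finally, we show that Corollary 6 is tight and has no deterministic counterpart.

**Theorem 12.** *Let $2\le k\le m$ and consider the MMHSS problem in Kakutani MLCSs of VC-dimension at most $k$. In the worst case,*

*(i) every deterministic algorithm makes at least $m/2$ calls of $\rho$, and*

*(ii) every randomized algorithm that is always correct makes $\Omega(k\log(2m/k))$ calls of $\rho$ in expectation.*

*Proof.* Let $A=\{a\}$, $B=\{b\}$, and let $l$ be constant. Partition $F$ into $k$ fixed blocks, each of size at least $\lfloor m/k\rfloor$. An instance is given by a linear order on each block and a coloring $\sigma:E\to\{a,b\}$ with $\sigma(a)=a$ and $\sigma(b)=b$. We write $f\preceq g$ if $f$ and $g$ lie in the same block and $f$ is not above $g$. Put $\rho(\emptyset)=\emptyset$, and $\rho(X)=E$ if $X$ contains both colors. If $X\ne\emptyset$ has the single color $c$, put
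$$\rho(X)=\{c\}\cup\{f\in F:\sigma(f)=c\text{ and }f\preceq g\text{ for some }g\in X\cap F\}.$$

This is a closure operator. Two disjoint non-empty closed sets are monochromatic, and their colors differ because each contains its own color as an element. They are therefore separated by the two color classes, which are closed. So the system is Kakutani, and the color classes are the only solution for $A$ and $B$. An independent set with both colors has exactly two elements. A monochromatic independent set with at least two elements avoids $a$ and $b$ and meets each block at most once. Hence the VC-dimension is at most $k$.

We answer calls by gradually exposing the instance. Initially only $a$ and $b$ are *exposed*. A *probe* of an unexposed element $g$ exposes all $f\preceq g$, with their colors and their order. To answer $\rho(X)$, we probe unexposed elements of $X$, in a fixed order, until all of $X$ is exposed or its exposed elements show both colors. In either case the exposed data determine $\rho(X)$. An algorithm that is always correct cannot stop while an element is unexposed, since changing the color of that element would change the solution but none of the answers.

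For (i), an adversary makes each probed element the lowest unexposed element of its block. If $X$ already has an exposed element, the probed element receives the opposite color, which ends the call. Each call then exposes at most two elements, so at least $m/2$ calls are needed.

For (ii), choose the colors on $F$ and the orders independently and uniformly at random. Given the exposed data, the remaining colors and the orders on the unexposed elements are still independent and uniform. Within a call, every probe after the first therefore ends the call with probability at least $1/2$. So, conditioned on the past, a call causes at most three probes in expectation.

Let $\eta_n=\sum_{i=1}^n1/i$, and let $\Phi$ be the sum of $\eta_n$ over all blocks, where $n$ is the number of unexposed elements of the block. A probe replaces one such $n\ge1$ by a uniformly random element of $\{0,\dots,n-1\}$. Since $\frac1n\sum_{j<n}\eta_j=\eta_n-1$, each probe lowers $\Phi$ by exactly one in conditional expectation. There are at most $m$ probes and $\Phi=0$ at the end, so the expected number of probes equals the initial value of $\Phi$. This value is at least $k\,\eta_{\lfloor m/k\rfloor}$. The expected number of calls is therefore at least
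$$\frac k3\,\eta_{\lfloor m/k\rfloor}\ \ge\ \frac k3\max\Big\{1,\ln\frac mk\Big\}$$
for a random instance, and hence for some fixed instance. ∎

## 6 Concluding Remarks

We determined the deterministic number of closure operator calls needed for maximum margin closed set separation to be $\log_\varphi m+O(1)$, replacing the bound $2m+2$ of [8] under the same assumptions. For half-space separation in Kakutani closure systems, the optimal deterministic number is $m+O(1)$, while the optimal expected number for VC-dimension at most $k$ is $\Theta(k\log(2m/k))$. Together with Theorem 8, these results answer the questions of [8] on sublinear complexity and on approximation in the oracle model used there.

Some questions are not settled here. For randomized MMCSS algorithms, Theorem 4 and Proposition 11 give the order of growth but not the leading constant. Furthermore, our bounds count oracle calls, and Algorithm 1 still evaluates and sorts the linkages of all $m$ elements. By Proposition 10, an exact algorithm with sublinear total running time must exploit additional structure. It would be interesting to know for which linkage functions on graphs this is possible.
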